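\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Optimal Ancilla Trade-offs in Learning Mixed Unitary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning the weights of a mixture of $r$ known unitaries to mean-square error $\varepsilon^2$, with a system and an ancilla of total dimension $d$. Tu and Jiang proved that $\Omega(r/(kd\varepsilon^2))$ channel uses are needed as $\varepsilon\to0$, for non-adaptive protocols that measure once after every $k$ uses. We prove the bound $r/(32d\varepsilon^2)$ for all protocols of dimension $d$, allowing unlimited concatenation, mid-circuit measurements and feedforward, as soon as $\varepsilon^2$ is below a constant multiple of $1/r$. Its order is attained by every set of Pauli operators, and for the full Pauli channel we find the exact leading constant for each number of ancilla qubits. For Haar-random unitaries, with $r$ at most the squared system dimension, we show that the sample complexity is $\Theta((1+r/d)^2/\varepsilon^2)$. A missing ancilla qubit therefore costs a factor of four for random unitaries and a factor of two for Pauli operators.
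\end{abstract}

\tableofcontents

\section{Introduction}

The number of experiments needed to learn a quantum channel depends on what the learner can do between channel uses. It may entangle the probe with an ancilla, send the probe through the channel repeatedly, or measure part of it and let the result control what happens to the rest. To conclude that the ancilla is the limiting resource, one needs a lower bound that leaves the other resources unrestricted.

We prove such a bound for the \emph{mixed unitary channel}
\begin{equation}\label{eq:channel}
  \Lambda_\theta(\rho)=\sum_{a=1}^r\theta_a\,U_a\rho U_a^\dagger .
\end{equation}
The $D\times D$ unitaries $U_a$ are known, and the probability vector $\theta$ is to be estimated to mean-square error (MSE) $\varepsilon^2$. The ancilla has dimension $M$, and $d=DM$. Tu and Jiang~\cite{TJ} studied this task for \emph{independent one-measurement-per-state} (IOMS) protocols, which repeat a fixed circuit made of $k$ channel uses, unitary gates and one final measurement. They proved that the number of uses satisfies
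\begin{equation}\label{eq:TJ}
  N=\Omega\!\left(\frac{r}{k\,d\,\varepsilon^2}\right)\qquad(\varepsilon\to0).
\end{equation}
They also gave an algorithm with $N=O(1/\varepsilon^2)$ for $r=D^2$ Haar-random unitaries and $M=D$. Once $k\ge r/d$, Eq.~\eqref{eq:TJ} gives no more than the cost of learning $\theta$ from classical samples. It does not apply to protocols that adapt or that measure in mid-circuit.

More is known for $n$-qubit Pauli channels, mostly for estimating all eigenvalues to accuracy $\varepsilon$. With $m$ ancilla qubits, the factor $2^{n-m}$ is optimal for non-adaptive, non-concatenating protocols~\cite{CZSJ}. Without entanglement, $\Omega(2^n/\varepsilon^2)$ uses are needed~\cite{CG,COZHJ}, even with mid-circuit measurements~\cite{COZHJ}; a Fisher-information treatment of the entanglement-free case appears in~\cite{KLJ}. For adaptive concatenating protocols with $m$ ancilla qubits, Chen and Gong~\cite{CG} proved $\Omega(2^{(n-m)/3})$ at constant accuracy. Recent lower bounds for general channel tomography allow adaptivity but keep no quantum state between uses~\cite{BGM,CO}, and bounded persistent memory has been studied for properties of states~\cite{TS}. In metrology, the Kraus-representation bounds of~\cite{FI,DM,AD} extend to all sequential strategies, but they do not depend on the size of the ancilla.

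Let $N^*(\varepsilon)$ be the least number of uses with which any protocol of dimension $d$ reaches MSE $\varepsilon^2$ for every $\theta$. We obtain three results, stated here for $\varepsilon^2\le1/(1264r)$. First, for every family of unitaries,
\begin{equation}\label{eq:intro1}
  N^*(\varepsilon)\ \ge\ \frac{r}{16\min\{2d,\kappa\}\,\varepsilon^2},
  \qquad \kappa=\dim\operatorname{span}\{U_1,\dots,U_r\}
\end{equation}
(Theorem~\ref{th:main}). This removes the factor $k$, the IOMS restriction and the limit $\varepsilon\to0$ from Eq.~\eqref{eq:TJ}. Second, Eq.~\eqref{eq:intro1} has the right order for every set of Pauli operators, and for the full Pauli channel with $m\le n$ ancilla qubits,
\begin{equation}\label{eq:intro2}
  \lim_{\varepsilon\to0}\varepsilon^2N^*(\varepsilon)=\frac{(4^n-1)^2}{4^n\,(2^{n+m}-1)}
\end{equation}
(Theorem~\ref{th:pauli}). Third, for $r\le D^2$ Haar-random unitaries and $M\le D$, with high probability,
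\begin{equation}\label{eq:intro3}
  N^*(\varepsilon)=\Theta\!\left(\frac{(1+r/d)^2}{\varepsilon^2}\right)
\end{equation}
(Theorem~\ref{th:haar}). Random channels are thus as easy as Pauli channels when $d\ge r$, and harder by a factor of order $r/d$ otherwise.

These bounds do not come from a reduction to single uses, because concatenation can help by an unbounded factor. For $U_\pm=e^{\pm i\delta Z}$ with equal weights, one use carries Fisher information $O(\delta^2)$, while a chain of about $\delta^{-2}$ uses carries a constant amount per use. Counting the distinguishable outputs of a round, as in~\cite{TJ}, is also insufficient: with mid-circuit measurements, $k$ uses can produce $d^k$ distinguishable records. We instead propagate the score function backwards through the protocol and compare the signal that each use contributes with the variance that it adds.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} defines the model and proves the three results in the order above.

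\section{Notation}\label{sec:notation}

\begin{itemize}
  \item $\mathcal H=\C^D\otimes\C^M$: system and ancilla, of dimension $d=DM$. We write $U_a$ for $U_a\otimes I$.
  \item $\Lambda=\Lambda_\theta$: the channel of Eq.~\eqref{eq:channel}, acting on $\mathcal H$. Its adjoint is $\Lambda^*(L)=\sum_a\theta_aU_a^\dagger LU_a$.
  \item $\kappa\le\min\{r,D^2\}$: the dimension of the complex span of the $U_a$. We assume $\kappa\ge2$.
  \item $\Phi=\min\{2d-2,\ \kappa-1\}$.
  \item $\bar X=(I/D)\otimes\Tr_{\C^D}X$ and $X^\circ=X-\bar X$, for an operator $X$ on $\mathcal H$. The operator $\bar X$ commutes with every $U_a$.
  \item $e_a$, $\mathbf 1$ and $u=\mathbf 1/r$: the standard basis vectors, the all-ones vector and the uniform distribution in $\mathbb R^r$.
  \item $\|\cdot\|_2$: the Euclidean or Hilbert--Schmidt norm. Without a subscript, $\|\cdot\|$ is the Hilbert-space norm of a vector or the operator norm of a matrix.
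  \item $c,C$: positive absolute constants that may change between occurrences. The absolute constants $C_0,C_1,C_2$ stay fixed.
\end{itemize}
Inverses of positive semidefinite matrices are taken on their supports.

\section{Main Results}\label{sec:main}

Our only restriction on the learner is that its quantum state lies in $\mathcal H$ while the channel acts.

\begin{definition}[Protocol of dimension $d$]
A protocol with $N$ uses starts from a fixed state $\sigma_\emptyset$ on $\mathcal H$. It applies $N+1$ quantum instruments on $\mathcal H$, with one use of $\Lambda$ between consecutive instruments. Each instrument may depend on all earlier outcomes. The estimate $\hat\theta$ is any function of the record $x=(y_1,\dots,y_{N+1})$ of outcomes.
\end{definition}

An instrument can implement a gate, a partial or weak measurement, a reset or a random choice, and it may use any amount of temporary workspace. Classical memory is unlimited. In particular, IOMS protocols of every depth $k$ are included. We take the outcome sets to be finite; for continuous outcomes the sums over $y$ below become integrals of Kraus densities. We define $N^*(\varepsilon)$ as the least $N$ for which some protocol satisfies $\E_\theta\|\hat\theta-\theta\|_2^2\le\varepsilon^2$ for all probability vectors $\theta$.

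We first set up the Fisher information of a protocol. We then prove the general lower bound, and finally determine $N^*$ for Pauli channels and for random channels.

\subsection{Definition of Fisher Information}

Recording the index of a Kraus operator only gives the learner more data. We may therefore assume that after a history $h=(y_1,\dots,y_t)$ the outcome $y$ has a single Kraus operator $K_{hy}$, with $\sum_yK_{hy}^\dagger K_{hy}=I$. Let $\mathcal T$ be the set of histories of length $1\le|h|\le N$. The unnormalized states before and after the channel uses are
\begin{equation}
  \rho_{hy}=K_{hy}\sigma_hK_{hy}^\dagger\quad(0\le|h|\le N),
  \qquad \sigma_h=\Lambda(\rho_h)\quad(h\in\mathcal T).
\end{equation}
The histories of each length have total probability one, so $\sum_{h\in\mathcal T}\Tr\rho_h=N$.

A complete record $x$ has probability $P_\theta(x)=\Tr\rho_x$. This is a polynomial in $\theta$ with nonnegative coefficients, so its support is the same for all $\theta$ with positive entries. Fix such a $\theta$. The \emph{score} $S_a(x)$ is the derivative of $\ln P_\theta(x)$ in the direction $e_a-\theta$, and we set it to zero outside the support. We work with
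\begin{equation}
  F(\theta)=\sum_{a=1}^r\theta_a\,\E_\theta\bigl[S_a^2\bigr].
\end{equation}
At the uniform point, $rF(u)$ is the trace of the Fisher information matrix on the simplex. In this normalization, the IOMS bound of~\cite[Theorem~1]{TJ} reads $F(u)\le kdN$.

\subsection{Sample Complexity Lower Bound}

The proof has three steps. We decompose $F$ over histories, bound the contribution of one history, and apply the van Trees inequality.

For $\rho\succeq0$ and Hermitian operators $L,L^1,\dots,L^r$, define the \emph{signal} and the \emph{added variance}
\begin{align}
  \Delta_\rho(L^1,\dots,L^r)&=\sum_a\theta_a\Tr\bigl[L^a\bigl(U_a\rho U_a^\dagger-\Lambda(\rho)\bigr)\bigr],\\
  \Gamma_\rho(L)&=\Tr\bigl[\Lambda(\rho)L^2\bigr]-\Tr\bigl[\rho\,\Lambda^*(L)^2\bigr]
   =\sum_b\theta_b\bigl\|\bigl(U_b^\dagger LU_b-\Lambda^*(L)\bigr)\rho^{1/2}\bigr\|_2^2.\label{eq:Gamma}
\end{align}
Both are linear in $\rho$. Neither changes when $L$ is replaced by $L^\circ$ and each $L^a$ by $(L^a)^\circ$. An instrument satisfies a similar identity. If $\sum_yK_y^\dagger K_y=I$, the $A_y$ are Hermitian, $L=\sum_yK_y^\dagger A_yK_y$ and $\sigma\succeq0$, then expanding the square gives
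\begin{equation}\label{eq:instr}
  \sum_y\Tr\bigl[K_y\sigma K_y^\dagger A_y^2\bigr]-\Tr\bigl[\sigma L^2\bigr]
  =\sum_y\bigl\|(A_yK_y-K_yL)\sigma^{1/2}\bigr\|_2^2\ \ge0.
\end{equation}

We now propagate the scores backwards. Put $A^a_x=S_a(x)I$ for complete records $x$, and for $h\in\mathcal T$ put
\begin{equation}
  L_h^a=\sum_yK_{hy}^\dagger A_{hy}^aK_{hy},\qquad A_h^a=\Lambda^*(L_h^a).
\end{equation}
Each $h\in\mathcal T$ then carries three numbers:
\begin{equation}
\begin{gathered}
  \Delta_h=\Delta_{\rho_h}(L_h^1,\dots,L_h^r),\qquad
  \Gamma_h=\sum_a\theta_a\Gamma_{\rho_h}(L_h^a),\\
  \Xi_h=\sum_{a,y}\theta_a\bigl\|(A^a_{hy}K_{hy}-K_{hy}L^a_h)\sigma_h^{1/2}\bigr\|_2^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lm:tree}
Every protocol satisfies
\begin{equation}\label{eq:tree}
  \sum_{h\in\mathcal T}\Delta_h=F(\theta),\qquad
  \sum_{h\in\mathcal T}(\Gamma_h+\Xi_h)\le F(\theta).
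\end{equation}
Consequently, if numbers $B,Q_h\ge0$ satisfy $\Delta_h^2\le Q_h\Tr\rho_h$ for all $h$ and $\sum_hQ_h\le BF(\theta)$, then $F(\theta)\le BN$.
\end{lemma}

\begin{proof}
Regard $f=S_a$ as a fixed function of the record. For each $1\le t\le N$,
\[
  \E_\theta f=\sum_{|h|=t}\Tr\bigl[L^a_h\,\Lambda(\rho_h)\bigr],
\]
where $\rho_h$ involves only the uses before the $t$-th, and $L_h^a$ only those after it. By the product rule over the $N$ uses, the derivative of $\E_\theta f$ in the direction $e_a-\theta$ is
\[
  \sum_{h\in\mathcal T}\Tr\bigl[L_h^a(U_a\rho_hU_a^\dagger-\sigma_h)\bigr].
\]
The same derivative equals $\E_\theta[fS_a]=\E_\theta[S_a^2]$. Averaging over $a$ with weights $\theta_a$ gives the first identity.

By Eqs.~\eqref{eq:Gamma} and~\eqref{eq:instr},
\[
  \Gamma_h+\Xi_h=\sum_a\theta_a\Bigl(\sum_y\Tr\bigl[\rho_{hy}(A_{hy}^a)^2\bigr]-\Tr\bigl[\rho_h(A_h^a)^2\bigr]\Bigr).
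\]
The sum over $\mathcal T$ telescopes to $F(\theta)-\sum_a\theta_a\sum_{|h|=1}\Tr[\rho_h(A^a_h)^2]\le F(\theta)$. For the last claim, Cauchy--Schwarz gives $F^2\le(\sum_h\Tr\rho_h)(\sum_hQ_h)\le NBF$.
\end{proof}

To bound the signal we use a geometric observation: enlarging a subspace by one dimension increases its total overlap with an orthonormal family by at most one.

\begin{lemma}\label{lm:weight}
Let $w_1,\dots,w_r$ be orthonormal vectors in a complex Hilbert space, and let $\Psi=\sum_a\sqrt{\theta_a}\,w_a$. Let $\mathcal S$ be a closed subspace containing $\Psi$, with projector $P$, and put $\wt(\mathcal S)=\sum_a\|Pw_a\|^2$. If $\mathcal R$ is a finite-dimensional subspace and $\xi_1,\dots,\xi_r\in\mathcal S+\mathcal R$, then
\begin{equation}\label{eq:weight}
  \Bigl|\sum_a\sqrt{\theta_a}\,\bigl\langle w_a-\sqrt{\theta_a}\Psi,\ \xi_a\bigr\rangle\Bigr|^2
  \le\bigl(\wt(\mathcal S)+\dim\mathcal R-1\bigr)\sum_a\theta_a\|\xi_a\|^2 .
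\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ project onto $\mathcal S+\mathcal R$. Then $Q-P$ is a projector of rank at most $\dim\mathcal R$, so $\sum_a\|Qw_a\|^2\le\wt(\mathcal S)+\dim\mathcal R$. The unit vector $\Psi$ satisfies $Q\Psi=\Psi$ and $\langle\Psi,w_a\rangle=\sqrt{\theta_a}$. Hence $\|Q(w_a-\sqrt{\theta_a}\Psi)\|^2=\|Qw_a\|^2-\theta_a$. Now write $\xi_a=Q\xi_a$ and apply Cauchy--Schwarz.
\end{proof}

The next lemma is the central step. Its first inequality is of the familiar single-measurement type. The second replaces the whole second moment by the added variance, which may be arbitrarily smaller, and loses only a factor of two.

\begin{lemma}\label{lm:one}
For all $\rho\succeq0$ and all Hermitian $L^1,\dots,L^r$, the signal $\Delta=\Delta_\rho(L^1,\dots,L^r)$ satisfies
\begin{align}
  \Delta^2&\le(d-1)\,(\Tr\rho)\sum_a\theta_a\Tr\bigl[\Lambda(\rho)(L^a)^2\bigr],\label{eq:one1}\\
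  \Delta^2&\le\Phi\,(\Tr\rho)\sum_a\theta_a\Gamma_\rho(L^a).\label{eq:one2}
\end{align}
\end{lemma}

\begin{proof}
The signal, the trace and the two sums are linear in $\rho$. By the spectral decomposition and Cauchy--Schwarz, it suffices to treat $\rho=|\psi\rangle\langle\psi|$ with $\|\psi\|=1$. In $\C^r\otimes\mathcal H$, consider the isometry and the orthonormal vectors
\[
  V=\sum_b\sqrt{\theta_b}\,|b\rangle\otimes U_b,\qquad w_a=|a\rangle\otimes U_a\psi .
\]
Then $\Psi=V\psi$. For every subspace $\mathcal F\subseteq\C^r$,
\[
  \wt(\mathcal F\otimes\mathcal H)=\sum_a\langle a|P_{\mathcal F}|a\rangle=\dim\mathcal F .
\]
The Schmidt rank of $\Psi$ is at most $d$, so $\Psi\in\mathcal S:=\mathcal F\otimes\mathcal H$ for some $\mathcal F$ with $\dim\mathcal F\le d$.

Take $\xi_a=(I\otimes L^a)\Psi\in\mathcal S$. The sum on the left of Eq.~\eqref{eq:weight} is then $\Delta$, and $\|\xi_a\|^2=\Tr[\Lambda(\rho)(L^a)^2]$. Lemma~\ref{lm:weight} with $\mathcal R=0$ gives Eq.~\eqref{eq:one1}.

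Since $V^\dagger w_a=\sqrt{\theta_a}\,\psi$, each vector $w_a-\sqrt{\theta_a}\Psi$ is orthogonal to the range of $V$. The sum therefore remains equal to $\Delta$ if we replace $\xi_a$ by
\[
  \xi_a'=(I\otimes L^a)\Psi-V\Lambda^*(L^a)\psi .
\]
By Eq.~\eqref{eq:Gamma}, $\|\xi'_a\|^2=\Gamma_\rho(L^a)$. The range of $V$ is spanned by $\Psi$ and $\mathcal R=V(\psi^\perp)$, and $\dim\mathcal R=d-1$. Thus $\xi'_a\in\mathcal S+\mathcal R$, and Lemma~\ref{lm:weight} gives Eq.~\eqref{eq:one2} with the constant $d+(d-1)-1=2d-2$.

Finally, expand the $U_b$ in a basis $B_1,\dots,B_\kappa$ of their span. This gives $V=\sum_{j=1}^\kappa|f_j\rangle\otimes B_j$ for some $f_j\in\C^r$. The subspace $\operatorname{span}\{f_j\}\otimes\mathcal H$ has weight at most $\kappa$, and it contains $\Psi$ and all the $\xi'_a$. Using it in Lemma~\ref{lm:weight} with $\mathcal R=0$ gives the constant $\kappa-1$.
\end{proof}

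\begin{theorem}\label{th:FI}
For every protocol of dimension $d$ with $N$ uses and every $\theta$ with positive entries,
\begin{equation}
  F(\theta)\le\Phi N=\min\{2d-2,\ \kappa-1\}\,N .
\end{equation}
\end{theorem}

\begin{proof}
By Eqs.~\eqref{eq:one2} and~\eqref{eq:tree}, Lemma~\ref{lm:tree} applies with $Q_h=\Phi\Gamma_h$ and $B=\Phi$.
\end{proof}

We pass to a risk bound by the van Trees argument~\cite{GL}. Barnes, Han and \"Ozg\"ur~\cite{BHO} use it in the same way for the classical counterpart of our problem, in which each sample is compressed to one of $d$ messages. We include the proof to fix the constants.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/r$. For $0<\eta<1$, define
\[
  \Theta_\eta=\bigl\{u+\Pi z:\ \|z\|_\infty\le\eta/(2r)\bigr\}.
\]
This convex set has diameter at most $\eta/\sqrt r$. Its points are probability vectors with $|r\theta_a-1|\le\eta$ for all $a$.

\begin{lemma}\label{lm:vt}
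There is a prior $\nu_\eta$ on $\Theta_\eta$, depending only on $r$ and $\eta$, such that every protocol with Bayes risk $\E\|\hat\theta-\theta\|_2^2\le R$ satisfies
\begin{equation}\label{eq:vt}
  \E_{\nu_\eta}F\ \ge\ (1-\eta)\left(\frac{(r-1)^2}{rR}-\frac{4\pi^2r^2}{\eta^2}\right).
\end{equation}
In particular, if the MSE is at most $\varepsilon^2\le1/(1264r)$ for all $\theta$, then
\begin{equation}\label{eq:vt2}
  \E_{\nu_{1/2}}F\ge\frac{r}{16\varepsilon^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $b=\eta/(2r)$ and $\theta=u+\Pi z$, where $z$ has density $q(z)=\prod_ab^{-1}\cos^2(\pi z_a/(2b))$ on $[-b,b]^r$. With $S=(S_1,\dots,S_r)$, let
\[
  T=\nabla_z\ln\bigl(q(z)P_\theta(x)\bigr)=\nabla\ln q+\Pi S .
\]
The density vanishes on the boundary, so integration by parts gives $\E\langle\hat\theta-\theta,T\rangle=\Tr\Pi=r-1$. The scores have mean zero given $z$, and $\theta_a\ge(1-\eta)/r$. Hence
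\[
  \E\|T\|_2^2=\frac{r\pi^2}{b^2}+\E\|\Pi S\|_2^2\le\frac{4\pi^2r^3}{\eta^2}+\frac{r}{1-\eta}\,\E_{\nu_\eta}F .
\]
Cauchy--Schwarz gives $(r-1)^2\le R\,\E\|T\|_2^2$, which proves Eq.~\eqref{eq:vt}. For Eq.~\eqref{eq:vt2}, use $(r-1)^2/r\ge r/4$ and $16\pi^2r^2\le r/(8\varepsilon^2)$.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{th:main}
Let $U_1,\dots,U_r$ be any unitaries, and allow all protocols of dimension $d$.
\begin{enumerate}
  \item[(i)] For $0<\varepsilon\le1/51$ and $s=\min\{r,\lfloor1/(1264\varepsilon^2)\rfloor\}$,
  \begin{equation}
    N^*(\varepsilon)\ \ge\ \frac{s}{16\min\{2d,\kappa,s\}\,\varepsilon^2}.
  \end{equation}
  In particular, $N^*(\varepsilon)\ge r/(32d\varepsilon^2)$ whenever $\varepsilon^2\le1/(1264r)$.
  \item[(ii)] $\displaystyle\liminf_{\varepsilon\to0}\varepsilon^2N^*(\varepsilon)\ge\frac{(r-1)^2}{r\,\Phi}$.
  \item[(iii)] If $\varepsilon^2\le1/(12800r)$, a protocol with $\Pr_\theta(\|\hat\theta-\theta\|_2\le\varepsilon)\ge2/3$ for all $\theta$ needs $N\ge c\,r/(\Phi\varepsilon^2)$ uses.
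\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $s\ge2$. Restrict $\theta$ to the first $s$ unitaries, whose span has dimension at most $\min\{\kappa,s\}$. Apply Theorem~\ref{th:FI} and Eq.~\eqref{eq:vt2} to this smaller family.

(ii) Insert Theorem~\ref{th:FI} into Eq.~\eqref{eq:vt} with $R=\varepsilon^2$. Let $\varepsilon\to0$, and then let $\eta\to0$.

(iii) Put $\eta^2=3200r\varepsilon^2\le1/4$. Run the protocol $t$ times, where the absolute constant $t$ is chosen so that more than half of the runs succeed with probability at least $1-1/3200$. Select an output that lies within $2\varepsilon$ of more than half of the outputs, or any output if there is none. When more than half of the runs succeed, the selected output is within $3\varepsilon$ of $\theta$. Project it onto $\Theta_\eta$. For $\theta\in\Theta_\eta$, the resulting MSE is at most $9\varepsilon^2+\eta^2/(3200r)=10\varepsilon^2$. Theorem~\ref{th:FI} and Eq.~\eqref{eq:vt} give
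\[
  tN\Phi\ge\frac12\left(\frac1{40}-\frac{4\pi^2}{3200}\right)\frac r{\varepsilon^2}\ge\frac{r}{160\varepsilon^2}.\qedhere
\]
\end{proof}

\subsection{Learning Pauli Channels}

We next show that Theorem~\ref{th:main} is attained. The measurement for the upper bound is a randomized version of the one in~\cite{CZSJ}, and it is analyzed as a random hash of the label $a$. The new point is that no protocol of the same dimension improves on it. For the full Pauli channel this holds even for the leading constant.

\begin{theorem}\label{th:pauli}
Let $D=2^n$ and $M=2^m$ with $0\le m\le n$, and let the $U_a$ be distinct $n$-qubit Pauli strings. For $\varepsilon^2\le1/(1264r)$,
\begin{equation}
  N^*(\varepsilon)=\Theta\!\left(\frac{1+r/d}{\varepsilon^2}\right),
\end{equation}
with absolute constants. If all $r=4^n$ strings occur, then
\begin{equation}\label{eq:exact}
  \lim_{\varepsilon\to0}\varepsilon^2N^*(\varepsilon)=\frac{(r-1)^2}{r(d-1)} .
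\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Prepare Bell pairs between the ancilla and the first $m$ system qubits, and prepare the other system qubits in $|0\rangle$. Apply the channel conjugated by a uniformly random Clifford unitary. Measure the pairs in the Bell basis and the other qubits in the computational basis. This reveals the conjugated Pauli error up to a $Z$-string on the last $n-m$ qubits.

Let $J_b$ be the indicator that label $b$ is consistent with the outcome. The applied label $a$ has $J_a=1$. The Clifford group is transitive on non-identity Pauli strings up to sign, so each $b\ne a$ is consistent with probability
\[
  p=\frac{2^{n-m}-1}{4^n-1}\le\frac1d .
\]
Thus $(J_b-p)/(1-p)$ is an unbiased estimate of $\theta_b$. Given $a$, its second moment is $1$ for $b=a$ and $p/(1-p)$ otherwise. The average of $N$ independent estimates has
\[
  \E\|\hat\theta-\theta\|_2^2=\frac1N\left(1+\frac{(r-1)p}{1-p}-\|\theta\|_2^2\right)\le\frac1N\left(1+\frac{r-1}{d-1}\right).
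\]
This matches Theorem~\ref{th:main}(i) up to a constant. For $r=4^n$ we have $p/(1-p)=(r-d)/(r(d-1))$. Since $\|\theta\|_2^2\ge1/r$, the MSE is then at most $(r-1)^2/(r(d-1)N)$.

\emph{Lower bound in Eq.~\eqref{eq:exact}.} The average over all Pauli strings satisfies $r^{-1}\sum_bU_bXU_b^\dagger=\bar X$. For $\theta\in\Theta_\eta$, this gives $\Lambda(\rho)\preceq(1+\eta)\bar\rho$. A sum of squared distances is minimized at the mean, so Eq.~\eqref{eq:Gamma} also gives
\[
  \Gamma_\rho(L)\ge\frac{1-\eta}{r}\sum_b\bigl\|(U_b^\dagger LU_b-\bar L)\rho^{1/2}\bigr\|_2^2
  =(1-\eta)\Tr\bigl[\bar\rho\,(L^\circ)^2\bigr].
\]
Applying Eq.~\eqref{eq:one1} to the operators $(L_h^a)^\circ$, we obtain
\[
  \Delta_h^2\le\frac{1+\eta}{1-\eta}\,(d-1)\,\Gamma_h\Tr\rho_h .
\]
By Lemma~\ref{lm:tree}, $F\le\frac{1+\eta}{1-\eta}(d-1)N$ on $\Theta_\eta$. Insert this into Eq.~\eqref{eq:vt}, let $\varepsilon\to0$, and then let $\eta\to0$.
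\end{proof}

By Parseval's identity, estimates of all Pauli eigenvalues to accuracy $\varepsilon$ determine $\theta$ to Euclidean distance $\varepsilon$. Theorem~\ref{th:main}(iii) therefore gives the lower bound $\Omega(2^{n-m}/\varepsilon^2)$ for eigenvalue estimation by any protocol with $m$ ancilla qubits, provided $\varepsilon\le c\,2^{-n}$. The exponent is three times that of~\cite{CG}, but our bound does not cover their regime of constant $\varepsilon$.

\subsection{Learning Random Mixed Unitary Channels}

Now let $U_1,\dots,U_r$ be independent Haar-random unitaries, and let $1\le M\le D$. For Pauli operators, one basis sorts all $r$ output states into $d$ classes. For random unitaries, a measurement can be aligned with only about $d$ of the $r$ output states, which suggests a further loss of a factor $r/d$. To prove this for all protocols, we must also show that storing information in the ancilla does not recover the loss.

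We use Bernstein's inequality for subexponential variables~\cite[Theorem~2.8.1]{Ver} and two facts about Haar measure.
\begin{itemize}
  \item \emph{Concentration}~\cite[Corollary~17]{MM}. If a real function $f(U_1,\dots,U_r)$ is $\ell$-Lipschitz for the metric $(\sum_a\|U_a-U_a'\|_2^2)^{1/2}$, then for $t>0$,
  \begin{equation}\label{eq:conc}
    \Pr(f\ge\E f+t)\le\exp(-cDt^2/\ell^2).
  \end{equation}
  \item \emph{Expansion}~\cite[Appendix]{Pis}. Let $\lambda(\theta)$ be the norm of $X\mapsto\sum_a\theta_aU_a^\dagger XU_a$ on traceless $D\times D$ matrices with the Hilbert--Schmidt norm. For all $D$, all $r$ and each fixed $\theta$,
  \begin{equation}\label{eq:pisier}
    \E\,\lambda(\theta)\le C\|\theta\|_2 .
  \end{equation}
\end{itemize}
The function $\lambda(\theta)$ is $2\|\theta\|_2$-Lipschitz in the unitaries, and $\|\theta\|_2^2\le2/r$ on $\Theta_{1/2}$. Hence there is an absolute constant $C_2$ such that
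\begin{equation}\label{eq:gap}
  \Pr\bigl(\lambda(\theta)^2>C_2/r\bigr)\le e^{-cD}\qquad\text{for each fixed }\theta\in\Theta_{1/2}.
\end{equation}

The first lemma describes all likelihood vectors that one use can produce. Its proof combines the low-rank nets of~\cite{CP} with a bound on the largest coordinates of the kind used in~\cite{ALPT}.

\begin{lemma}\label{lm:reg}
There are absolute constants $C_0,C_1$ such that the following holds with probability at least $1-3e^{-d}$. For all $E,\rho\succeq0$ on $\mathcal H$, the vector $g$ with entries $g_a=\Tr[EU_a\rho U_a^\dagger]$ has these properties.
\begin{enumerate}
  \item[(a)] It is a sum $g'+g''$ of nonnegative vectors with $\|g'\|_1\le C_1d\Tr[E\bar\rho]$ and $\|g''\|_2\le C_1\sqrt r\,\Tr[E\bar\rho]$.
  \item[(b)] If $r\ge C_0d$, then $\|g\|_1\ge\frac r2\Tr[E\bar\rho]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties are preserved under sums in $E$ and in $\rho$, so we may take $E=|\phi\rangle\langle\phi|$ and $\rho=|\psi\rangle\langle\psi|$. Reshape $\phi,\psi$ into $D\times M$ matrices $\hat\phi,\hat\psi$, and put $X=\hat\psi\hat\phi^\dagger$. Then
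\begin{equation}\label{eq:reshape}
  g_a=|\Tr(U_aX)|^2,\qquad \Tr[E\bar\rho]=\|X\|_2^2/D,\qquad \operatorname{rank}X\le M .
\end{equation}
It suffices to study $x_a(X)=D|\Tr(U_aX)|^2$ on the set $\mathcal X$ of matrices with rank at most $M$ and $\|X\|_2=1$. For any fixed $X$ with $\|X\|_2=1$, the $x_a$ are independent and have mean one. Applying Eq.~\eqref{eq:conc} to the real and imaginary parts of $\Tr(U_aX)$ gives
\begin{equation}\label{eq:subexp}
  \Pr(x_a\ge t)\le4e^{-ct}.
\end{equation}

Each $X\in\mathcal X$ is the product of a $D\times M$ matrix of operator norm one and an $M\times D$ matrix of Hilbert--Schmidt norm one. Volumetric $\frac1{400}$-nets of the two unit balls yield a $\frac1{100}$-net $\mathcal N\subseteq\mathcal X$ of size at most $1200^{4d}$. If $X_0\in\mathcal N$ is nearest to $X$, then $X-X_0$ is a sum of two matrices, each of rank at most $M$ and Hilbert--Schmidt norm at most $\frac1{100}$. Every seminorm $p$ therefore satisfies
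\begin{equation}\label{eq:net}
  |p(X)-p(X_0)|\le0.02\,\sup_{\mathcal X}p .
\end{equation}

For a fixed $X$ and a set $J$ of $j$ labels, Bernstein's inequality gives $\sum_{a\in J}x_a\le C(j+t)$ except with probability $e^{-t}$. Choose $t=(4\ln1200+1)d+2j\ln(er/j)$, and take a union bound over $\mathcal N$ and all nonempty $J$, using $\binom rj\le(er/j)^j$. Then apply Eq.~\eqref{eq:net} to the seminorm $(\sum_{a\in J}x_a)^{1/2}$. Except with probability $e^{-d}$, we obtain
\[
  \sum_{a\in J}x_a(X)\le C\bigl(d+j\ln(er/j)\bigr)\qquad\text{for all }X\in\mathcal X\text{ and all nonempty }J .
\]
Sort the $x_a$ in decreasing order. The function $j\ln(er/j)$ increases on $[1,r]$. Let $x'$ consist of the entries whose position $j$ has $j\ln(er/j)\le d$, and let $x''$ consist of the others. Then $\|x'\|_1\le2Cd$, and an entry of $x''$ in position $j$ is at most $2C\ln(er/j)$. Since $\sum_{j\le r}\ln^2(er/j)\le5r$, this proves (a).

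For (b), let $p=(r^{-1}\sum_ax_a)^{1/2}$. By Bernstein's inequality, $0.9\le p\le1.1$ on $\mathcal N$ except with probability $2\cdot1200^{4d}e^{-cr}$. This is at most $2e^{-d}$ when $r\ge C_0d$ and $C_0$ is large enough. Eq.~\eqref{eq:net} gives $\sup_{\mathcal X}p\le1.2$, and then $\inf_{\mathcal X}p\ge0.87>2^{-1/2}$.
\end{proof}

For the next two lemmas, we assume that the conclusions of Lemma~\ref{lm:reg} hold, that $r\ge\max\{C_0,8C_2\}\,d$, and that $\theta\in\Theta_{1/2}$. Then for every $\rho\succeq0$ and every unitary $U$ on the system,
\begin{equation}\label{eq:order}
  U\rho U^\dagger\ \preceq\ d\,\bar\rho\ \preceq\ 4d\,\Lambda(\rho).
\end{equation}
The first inequality follows from Eq.~\eqref{eq:reshape}, because $|\Tr(UX)|^2\le M\|X\|_2^2$ when $X$ has rank at most $M$. The second follows from (b) and $\theta_a\ge1/(2r)$.

We first bound the information that an instrument can place in its outcome and the ancilla together.

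\begin{lemma}\label{lm:anc}
Let $\rho$ be a state and let $\sum_yK_y^\dagger K_y=I$. Put $\omega_{ya}=\Tr_{\C^D}[K_yU_a\rho U_a^\dagger K_y^\dagger]$ and $\omega_y=\sum_a\theta_a\omega_{ya}$. Then
\begin{equation}\label{eq:anc}
  \sum_{y,a}\theta_a\Tr\bigl[\omega_{ya}^2\,\omega_y^{-1}\bigr]\le C\left(\frac{d^2}r+M^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$, and set $g_a=\Tr\omega_{ya}$ and $q_a=\Tr[\omega_{ya}\omega_y^{-1}]$. These vectors have the form treated in Lemma~\ref{lm:reg}, with $E=K_y^\dagger K_y$ and $E=K_y^\dagger(I\otimes\omega_y^{-1})K_y$ respectively. By Eq.~\eqref{eq:order}, $\Tr[E\bar\rho]$ is at most $4\Tr\omega_y$ in the first case and at most $4M$ in the second. In particular, (a) gives $\|q\|_2\le4C_1M(d+\sqrt r)$.

Eq.~\eqref{eq:order} also gives $\omega_{ya}\preceq4d\,\omega_y$. Hence
\[
  \Tr\bigl[\omega_{ya}^2\omega_y^{-1}\bigr]\le g_a\,\bigl\|\omega_{ya}^{1/2}\omega_y^{-1}\omega_{ya}^{1/2}\bigr\|\le g_a\min\{4d,q_a\}.
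\]
Split $g=g'+g''$ as in (a). Then
\[
  \sum_a\Tr\bigl[\omega_{ya}^2\omega_y^{-1}\bigr]\le4d\|g'\|_1+\|g''\|_2\|q\|_2
  \le C\bigl(d^2+Md\sqrt r+Mr\bigr)\Tr\omega_y .
\]
The claim follows from $\theta_a\le2/r$, $\sum_y\Tr\omega_y=1$ and $2Md\sqrt r\le d^2+M^2r$.
\end{proof}

Any information outside the outcome and the ancilla must pass through the next channel use, which contracts it. The following proof treats the two parts separately. It uses the variance $\Xi_h$ added by the instruments, which was not needed for Theorem~\ref{th:FI}.

\begin{lemma}\label{lm:FIrandom}
If also $\lambda(\theta)^2\le C_2/r$, then every protocol of dimension $d$ satisfies
\begin{equation}
  F(\theta)\le C\left(\frac{d^2}r+M^2\right)N .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Contraction.} Put $\gamma=4C_2d/r\le\frac12$. Let $L$ be Hermitian and $A=\Lambda^*(L)$, so that $A^\circ=\Lambda^*(L^\circ)$. The operator $\bar\rho^{1/2}$ acts only on the ancilla. Hence $A^\circ\bar\rho^{1/2}=\Lambda^*(L^\circ\bar\rho^{1/2})$, and every $D\times D$ block of $L^\circ\bar\rho^{1/2}$ is traceless. With Eq.~\eqref{eq:order}, this gives
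\[
  \Tr\bigl[\rho(A^\circ)^2\bigr]\le d\,\|A^\circ\bar\rho^{1/2}\|_2^2
  \le d\,\lambda(\theta)^2\|L^\circ\bar\rho^{1/2}\|_2^2
  \le\gamma\Tr\bigl[\Lambda(\rho)(L^\circ)^2\bigr].
\]
Since $\Gamma_\rho(L)=\Gamma_\rho(L^\circ)=\Tr[\Lambda(\rho)(L^\circ)^2]-\Tr[\rho(A^\circ)^2]$, it follows that
\begin{equation}\label{eq:contract}
  \Tr\bigl[\Lambda(\rho)(L^\circ)^2\bigr]\le2\Gamma_\rho(L),\qquad
  \Tr\bigl[\rho(A^\circ)^2\bigr]\le2\gamma\,\Gamma_\rho(L).
\end{equation}

Fix $h\in\mathcal T$. Put $\Gamma_h^+=\sum_y\Gamma_{hy}$ if $|h|<N$, and $\Gamma_h^+=0$ if $|h|=N$. We claim that
\begin{equation}\label{eq:claim}
  \Delta_h^2\le C\left(\frac{d^2}r+M^2\right)(\Gamma_h+\Xi_h+\Gamma_h^+)\Tr\rho_h .
\end{equation}
This implies the lemma by Lemma~\ref{lm:tree}, because $\sum_h(\Gamma_h+\Xi_h+\Gamma_h^+)\le2F(\theta)$.

With the Kraus operators and the propagated scores held fixed, both sides of Eq.~\eqref{eq:claim} are homogeneous of degree two in $\rho_h$. We may therefore assume $\Tr\rho_h=1$. Write $\rho,\sigma,K_y,A_y^a,L^a$ for $\rho_h,\sigma_h,K_{hy},A_{hy}^a,L_h^a$. Eq.~\eqref{eq:contract} at the histories $hy$ gives
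\begin{equation}\label{eq:child}
  \sum_{a,y}\theta_a\bigl\|(A_y^a)^\circ K_y\sigma^{1/2}\bigr\|_2^2\le2\gamma\,\Gamma_h^+ .
\end{equation}
This also holds for $|h|=N$, where each $A_y^a$ is a multiple of the identity. Split $L^a=L_1^a+L_2^a$, with
\[
  L_1^a=\sum_yK_y^\dagger(A_y^a)^\circ K_y,\qquad L_2^a=\sum_yK_y^\dagger\bar A_y^aK_y,
\]
and let $\Delta_h=\Delta^{(1)}+\Delta^{(2)}$ be the corresponding split of the signal.

\emph{The part that passes through the next use.} By Eq.~\eqref{eq:instr}, $\sum_a\theta_a\Tr[\sigma(L_1^a)^2]$ is at most the left side of Eq.~\eqref{eq:child}. Eq.~\eqref{eq:one1} then gives
\begin{equation}\label{eq:part1}
  \bigl(\Delta^{(1)}\bigr)^2\le2\gamma d\,\Gamma_h^+=8C_2\,\frac{d^2}r\,\Gamma_h^+ .
\end{equation}

\emph{The part held by the outcome and the ancilla.} We apply Lemma~\ref{lm:weight} in the space of arrays $(X_{by})_{b,y}$ of $d\times d$ matrices, with the Hilbert--Schmidt inner product. For a tuple $Y=(Y_y)_y$ of operators on $\mathcal H$, define
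\[
  w_a=\bigl(\delta_{ab}K_yU_b\rho^{1/2}\bigr)_{b,y},\qquad
  \xi(Y)=\bigl(\sqrt{\theta_b}\,Y_yU_b\rho^{1/2}\bigr)_{b,y}.
\]
The $w_a$ are orthonormal, $\Psi=\xi((K_y)_y)$, and $\|\xi(Y)\|^2=\sum_y\|Y_y\sigma^{1/2}\|_2^2$. Let $B_y$ and $B$ range over all $M\times M$ matrices, and put
\[
  \mathcal S=\bigl\{\xi(Y):Y_y=(I\otimes B_y)K_y\bigr\},\qquad
  \mathcal R=\bigl\{\xi(Y):Y_y=K_y(I\otimes B)\bigr\}.
\]
Then $\Psi\in\mathcal S$ and $\dim\mathcal R\le M^2$. An element $\xi\in\mathcal S$ satisfies
\[
  \langle w_a,\xi\rangle=\sqrt{\theta_a}\sum_y\Tr[B_y\omega_{ya}],\qquad
  \|\xi\|^2=\sum_y\|B_y\omega_y^{1/2}\|_2^2 .
\]
The support of $\omega_{ya}$ lies in that of $\omega_y$, so Cauchy--Schwarz gives
\[
  |\langle w_a,\xi\rangle|^2\le\|\xi\|^2\,\theta_a\sum_y\Tr\bigl[\omega_{ya}^2\omega_y^{-1}\bigr].
\]
Thus $\wt(\mathcal S)\le C(d^2/r+M^2)$ by Lemma~\ref{lm:anc}.

Now take $\xi_a=\xi(Y^a)\in\mathcal S+\mathcal R$, where
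\[
  Y^a_y=\bar A_y^aK_y-K_y\bar L^a=(A_y^aK_y-K_yL^a)-(A_y^a)^\circ K_y+K_y(L^a)^\circ .
\]
The first expression gives $\sum_yK_y^\dagger Y_y^a=L_2^a-\bar L^a$. Since $\bar L^a$ contributes no signal,
\[
  \sum_a\sqrt{\theta_a}\,\bigl\langle w_a-\sqrt{\theta_a}\Psi,\xi_a\bigr\rangle
  =\sum_a\theta_a\Tr\bigl[(L_2^a-\bar L^a)(U_a\rho U_a^\dagger-\sigma)\bigr]=\Delta^{(2)} .
\]
The second expression, with Eqs.~\eqref{eq:contract} and~\eqref{eq:child}, gives $\sum_a\theta_a\|\xi_a\|^2\le3(\Xi_h+2\gamma\Gamma_h^++2\Gamma_h)$. By Lemma~\ref{lm:weight},
\[
  \bigl(\Delta^{(2)}\bigr)^2\le C\left(\frac{d^2}r+M^2\right)(\Gamma_h+\Xi_h+\Gamma_h^+).
\]
Together with Eq.~\eqref{eq:part1}, this proves Eq.~\eqref{eq:claim}.
\end{proof}

The matching algorithm needs neither adaptivity nor concatenation. Like the algorithm of~\cite{TJ}, it measures each output and inverts a linear system. We use a random probe, and we replace their pretty good measurement by rescaled projectors onto the possible outputs. Let $\chi(U)=|\Tr U|^2-1$ on $D\times D$ unitaries, and define
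\begin{equation}\label{eq:G}
  \mu=C_1\left(1+\frac rd\right),\qquad
  G_{ab}=\frac1d+\left(1-\frac1d\right)\frac{\chi(U_a^\dagger U_b)}{D^2-1}.
\end{equation}

\begin{algorithm}[H]
\caption{Estimator for a random mixed unitary channel with an $M$-dimensional ancilla}
\label{alg}
\begin{algorithmic}[1]
\Require The unitaries $U_1,\dots,U_r$ and $N$ uses of $\Lambda$.
\Ensure An estimate $\hat\theta\in\mathbb R^r$.
\For{$t=1$ \textbf{to} $N$}
  \State Draw a Haar-random isometry $W:\C^M\to\C^D$.
  \State Prepare $\psi=M^{-1/2}\sum_{j=1}^MW|j\rangle\otimes|j\rangle$ and apply $\Lambda$.
  \State Measure the POVM with $E_a=\mu^{-1}U_a|\psi\rangle\langle\psi|U_a^\dagger$ for $1\le a\le r$ and $E_0=I-\sum_{a\ge1}E_a$.
\EndFor
\State Let $\hat p_a$ be the empirical frequency of outcome $a$, for $1\le a\le r$.
\State \Return $\hat\theta=\mu\,G^{-1}\hat p$.
\end{algorithmic}
\end{algorithm}

Only the second moments of $WW^\dagger$ enter the analysis, so $W$ may also be drawn from a finitely supported unitary $2$-design.

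\begin{lemma}\label{lm:alg}
Let $r\le D^2$. With probability $1-O(D^{-2})$ over the unitaries, Algorithm~\ref{alg} is well defined and has MSE at most $16\mu^2/N$ for every $\theta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lm:reg}(a) implies $\sum_aU_a\rho U_a^\dagger\preceq C_1(d+r)\bar\rho$ for all $\rho\succeq0$. Every probe in the algorithm has $\bar\rho=I/d$, so $E_0\succeq0$.

Let $P=WW^\dagger$. By unitary invariance, $\E[P\otimes P]=\alpha I+\beta\,\mathrm{SWAP}$. Taking traces against $I$ and $\mathrm{SWAP}$ gives
\[
  \alpha=\frac{M(d-1)}{D(D^2-1)},\qquad\beta=\frac{M(D-M)}{D(D^2-1)} .
\]
Since $\langle\psi|U_a^\dagger U_b|\psi\rangle=\Tr[PU_a^\dagger U_b]/M$, we obtain
\[
  \E_W|\langle\psi|U_a^\dagger U_b|\psi\rangle|^2=\frac{\alpha|\Tr(U_a^\dagger U_b)|^2+\beta D}{M^2}=G_{ab}.
\]
The outcomes $1,\dots,r$ thus have probability vector $p=G\theta/\mu$, and $\E\|\hat p-p\|_2^2\le1/N$. It remains to show that $G\succeq I/4$.

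Put $\tau=D^2-1$. Then $G=\frac1d\mathbf 1\mathbf 1^\top+(1-\frac1d)(I+H)$, where $H$ is symmetric with zero diagonal and $H_{ab}=\chi(U_a^\dagger U_b)/\tau$ for $a\ne b$. The function $\chi$ is the real character of an irreducible representation of dimension $\tau$, namely conjugation on traceless matrices. Schur orthogonality gives
\[
  \E\chi(U)^2=1,\qquad\E_U\bigl[\chi(AU)\chi(U^\dagger B)\bigr]=\chi(AB)/\tau
\]
for unitaries $A,B$. Also $\E\chi(U)^4\le C$, by Eq.~\eqref{eq:subexp} with $X=I/\sqrt D$.

Expand $\tau^4\,\E\Tr H^4$ over closed walks of length four. A walk on four distinct labels contributes $\tau^{-2}$, by integrating out two opposite labels. There are at most $2r^3$ walks on three labels, and each contributes $1$. A walk on two labels contributes at most $C$. Hence
\[
  \E\Tr H^4\le\frac{r^4\tau^{-2}+2r^3+Cr^2}{\tau^4}=O(D^{-2}).
\]
By Markov's inequality, $\|H\|\le\frac12$ with probability $1-O(D^{-2})$. Since $d\ge2$, this gives $G\succeq I/4$.
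\end{proof}

\begin{theorem}\label{th:haar}
Let $2\le r\le D^2$ and $1\le M\le D$, and let $U_1,\dots,U_r$ be independent Haar-random unitaries. With probability $1-O(D^{-2})$, for all $0<\varepsilon^2\le1/(1264r)$,
\begin{equation}
  c\,\frac{(1+r/d)^2}{\varepsilon^2}\ \le\ N^*(\varepsilon)\ \le\ C\,\frac{(1+r/d)^2}{\varepsilon^2}.
\end{equation}
The lower bound covers all protocols of dimension $d$, including those designed for the sampled unitaries.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lm:alg}. If $r<\max\{C_0,8C_2\}\,d$, the lower bound follows from Theorem~\ref{th:main}(i), which gives $N^*(\varepsilon)\ge1/(16\varepsilon^2)$.

Otherwise, call $\theta\in\Theta_{1/2}$ bad if $\lambda(\theta)^2>C_2/r$. By Eq.~\eqref{eq:gap}, Fubini's theorem and Markov's inequality, the bad set has $\nu_{1/2}$-measure at most $1/d$, except with probability $de^{-cD}=O(D^{-2})$. Assume this event and the event of Lemma~\ref{lm:reg}. Neither depends on the protocol or on $\varepsilon$. Using Theorem~\ref{th:FI} on the bad set and Lemma~\ref{lm:FIrandom} elsewhere, we find
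\[
  \E_{\nu_{1/2}}F\le2N+C\left(\frac{d^2}r+M^2\right)N\le C\,\frac{d^2}r\,N ,
\]
where the last step uses $1\le M^2=d^2/D^2\le d^2/r$. Eq.~\eqref{eq:vt2} now gives $N\ge c\,r^2/(d^2\varepsilon^2)$.
\end{proof}

\section{Conclusions}

A learner of dimension $d$ needs $\Omega(r/(d\varepsilon^2))$ channel uses to learn a mixture of $r$ known unitaries when $\varepsilon^2\le c/r$, however it combines concatenation, measurement and feedforward. Pauli channels attain this rate. For Haar-random families with $d\le r\le D^2$, the overhead $r/d$ is squared.

\textit{Practical directions.} For both families, preparing a fresh probe and measuring it after one use is optimal up to a constant factor. For the full Pauli channel it is asymptotically optimal. When the ancilla is too small, the choice of noise model matters: $r$ random unitaries need about $r/d$ times as many uses as $r$ Pauli operators.

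\textit{Theoretical directions.} Three questions remain open. By Eq.~\eqref{eq:exact}, the constant $2d-2$ in Theorem~\ref{th:FI} cannot in general be lowered below $d-1$, and we do not know whether $d-1$ holds for every family. Our matching upper bounds require $r\le D^2$, whereas Theorem~\ref{th:main} holds for all $r$. Finally, for $\varepsilon^2$ much larger than $1/r$, Theorem~\ref{th:main}(i) still applies, but we have not proved that it is tight.

\end{document}
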